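\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\BR}{\operatorname{BR}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A Short Proof That Separable Game Transformations\\ Preserving Nash Equilibria Are Positive Affine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of a theorem of Tewolde and Conitzer. Fix $N \geq 2$ players with finitely many pure strategies, at least two each. A game transformation is \emph{separable} if it passes each payoff entry through its own, arbitrary, real function. The theorem says that for such a transformation the following are equivalent:
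\begin{enumerate}
\item[(i)] it preserves the set of mixed Nash equilibria of every game;
\item[(ii)] it preserves the best-response sets of every game;
\item[(iii)] it is positive affine.
\end{enumerate}
The original proof derives Cauchy's functional equation through a series of lemmas and then solves it using monotonicity. We instead read the affine formula off a single indifference condition, with no functional equation and no limit argument. The same proof applies when payoffs are confined to any set of reals containing $0$ and $1$, such as the integers.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

A game is often easier to solve after its payoffs have been rewritten, and this is legitimate as long as the solutions stay the same. The standard way of rewriting is a positive affine transformation (PAT). It multiplies a player's payoffs by a positive number and adds a term that depends only on what her opponents do. PATs underlie, for example, the class of strategically zero-sum games \citep{MV78} and methods for lowering the rank of a bimatrix game \citep{HG19}.

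\citet{TC24} showed that among transformations acting on each payoff entry separately, only PATs preserve the Nash equilibria of all games. The result first appeared in \citet{T21}. It makes no regularity assumption: the functions applied to the entries need not be continuous or monotone, and they may differ from entry to entry. Much of the original proof, the only one we know of, is spent on recovering enough regularity to solve a functional equation. We show that this work can be avoided.

\subsection{Overview}

Sections~\ref{sec:games} and~\ref{sec:trafos} fix the definitions. Section~\ref{sec:main} proves the theorem in full and draws two further conclusions from the proof. Section~\ref{sec:comparison} compares the argument with the original one, from which it borrows its test games, and Section~\ref{sec:related} credits related ideas.

The main point is already visible in a $2 \times 2$ game. Let the column player always receive $0$, and let the row player have the payoff matrix
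\[
\begin{pmatrix} x & 0 \\ 0 & 1 \end{pmatrix}, \qquad x > 0 .
\]
If the columns are played with odds $1 : x$, the row player is indifferent, so either row completes an equilibrium. Now apply a function $h$ to all payoffs. For both equilibria to survive, the rows must still tie, which means
\[
h(x) + x\,h(0) = h(0) + x\,h(1), \qquad \text{that is,} \qquad h(x) = h(0) + x\,\bigl(h(1) - h(0)\bigr) .
\]
Thus the equilibrium probabilities record the number $x$, and preserving them forces $h$ to be affine. The general proof is this computation with a little bookkeeping.

\section{Normal-Form Games}
\label{sec:games}

Write $[n] := \{1, \dots, n\}$. We fix $N \geq 2$ players and, for each player $i$, a set $S^i = [m_i]$ of $m_i \geq 2$ pure strategies. Let $S := \prod_i S^i$ and $S^{-i} := \prod_{j \neq i} S^j$. A \emph{game} $G = \{u_i\}_{i \in [N]}$ consists of utility functions $u_i : S \to \R$. From the viewpoint of player $i$, we call $r \in S^i$ a \emph{row} and $a \in S^{-i}$ a \emph{column}, and we write pure profiles as $(r,a)$. Every player has at least two rows and at least two columns.

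A \emph{mixed strategy} of player $i$ is an element of the set $\Delta(S^i)$ of probability distributions on $S^i$. Players randomize independently. Mixed strategies $s^{-i} = (s^j)_{j \neq i}$ of the opponents therefore give column $a$ the probability $P(a) := \prod_{j \neq i} s^j_{a_j}$, and the payoff of player $i$ from $t \in \Delta(S^i)$ is
\[
u_i(t, s^{-i}) := \sum_{r \in S^i} \sum_{a \in S^{-i}} t_r \, P(a) \, u_i(r,a) .
\]

\begin{defn}
The \emph{best-response set} to $s^{-i}$ is $\BR_{u_i}(s^{-i}) := \argmax_{t \in \Delta(S^i)} u_i(t, s^{-i})$. A mixed profile $s$ is a \emph{(Nash) equilibrium} if $s^i \in \BR_{u_i}(s^{-i})$ for all $i$.
\end{defn}

\section{Preliminaries on Game Transformations}
\label{sec:trafos}

\subsection{Separable Transformations}

The following notions are those of \citet{TC24}.

\begin{defn}
A \emph{separable game transformation} $H = \{H^i\}_{i \in [N]}$ consists of an arbitrary function $h^i_{r,a} : \R \to \R$ for each player $i$ and each pure profile $(r,a)$. It sends $G = \{u_i\}_{i \in [N]}$ to the game $H(G) = \{H^i(u_i)\}_{i \in [N]}$ with pure payoffs
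\[
H^i(u_i)(r,a) := h^i_{r,a}\bigl(u_i(r,a)\bigr) .
\]
\end{defn}

\begin{defn}
We say that $H$ \emph{universally preserves Nash equilibrium sets} if $G$ and $H(G)$ have the same equilibria for every game $G$. We say that $H^i$ \emph{universally preserves best responses} if $\BR_{H^i(u_i)}(s^{-i}) = \BR_{u_i}(s^{-i})$ for all $u_i$ and all $s^{-i}$.
\end{defn}

\subsection{Positive Affine Transformations}

\begin{defn}
A separable transformation $H$ is a \emph{PAT} if there are numbers $\alpha^i > 0$ and $c^i_a \in \R$ such that
\begin{equation}
\label{eq:pat}
h^i_{r,a}(z) = \alpha^i z + c^i_a \qquad \text{for all } i, r, a \text{ and } z .
\end{equation}
\end{defn}

The easy direction of the theorem is a standard fact.

\begin{lemma}
\label{lem:easy}
If $H$ is a PAT, then every $H^i$ universally preserves best responses.
\end{lemma}

\begin{proof}
Taking expectations in \eqref{eq:pat} gives
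\begin{equation}
\label{eq:expect}
H^i(u_i)(t, s^{-i}) = \alpha^i \, u_i(t, s^{-i}) + \sum_{a \in S^{-i}} P(a) \, c^i_a .
\end{equation}
The sum does not depend on $t$, and $\alpha^i > 0$, so the maximizers in $t$ are unchanged.
\end{proof}

\section{Transformations That Preserve Equilibria or Best Responses}
\label{sec:main}

\begin{thm}[\citealp{TC24}]
\label{thm:main}
For a separable game transformation $H$, the following are equivalent:
\begin{enumerate}
\item[\textup{(i)}] $H$ universally preserves Nash equilibrium sets;
\item[\textup{(ii)}] for each player $i$, the map $H^i$ universally preserves best responses;
\item[\textup{(iii)}] $H$ is a PAT.
\end{enumerate}
\end{thm}

\begin{proof}
Lemma~\ref{lem:easy} is (iii)$\implies$(ii), and (ii)$\implies$(i) holds by the definition of an equilibrium. We assume (i) and prove (iii).

\paragraph{1. The row does not matter.}
In the game whose payoffs all equal $z$, every pure profile is an equilibrium. The same then holds in its transform, so $h^i_{r,a}(z) \geq h^i_{r',a}(z)$ for all rows $r, r'$. Hence $h^i_{r,a}$ does not depend on $r$, for any player $i$. From now on we fix $i$ and write $h_a$ for $h^i_{r,a}$.

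\paragraph{2. The maps are affine with a common slope.}
Take columns $a \neq b$ and numbers $x > y$. Let $G$ be the game in which all opponents always receive $0$ and player $i$ receives
\begin{equation}
\label{eq:test}
\begin{array}{l|ccc}
 & \ a\ & \ b\ & \text{other columns} \\ \hline
\text{row } 1 & x & 0 & 0 \\
\text{other rows} & y & 1 & 0
\end{array}
\end{equation}
Let one opponent $j$ with $a_j \neq b_j$ mix between $a_j$ and $b_j$ with odds $1 : (x-y)$, and let any remaining opponents mix uniformly. For this profile $s^{-i}$ we have
\[
P(b) = (x-y)\,P(a) > 0 ,
\]
so every row earns $P(a)\,x$. Thus $(1, s^{-i})$ and $(2, s^{-i})$ are equilibria of $G$, hence of $H(G)$, and so rows $1$ and $2$ tie in $H(G)$. By Step~1, the other columns contribute equally to both rows, which leaves
\[
P(a)\,h_a(x) + P(b)\,h_b(0) = P(a)\,h_a(y) + P(b)\,h_b(1) .
\]
Dividing by $P(a)$, we obtain
\begin{equation}
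\label{eq:slope}
h_a(x) - h_a(y) = (x-y)\,\bigl(h_b(1) - h_b(0)\bigr) \qquad \text{for all } a \neq b \text{ and } x > y .
\end{equation}
The case $(x,y) = (1,0)$ shows that $\alpha := h_b(1) - h_b(0)$ is the same for all columns $b$. As there are at least two columns, \eqref{eq:slope} now says that for every $a$ the function $z \mapsto h_a(z) - \alpha z$ is a constant $c_a$.

\paragraph{3. The slope is positive.}
Take the game \eqref{eq:test} with $(x,y) = (1,0)$. The pure profile $(2,a)$ is not an equilibrium of $G$, so some player can profitably deviate from it in $H(G)$. No opponent can, since by Step~1 her transformed payoff is independent of her own strategy. Hence player $i$ can. In column $a$ she receives $h_a(1)$ from row $1$ and $h_a(0)$ from every other row, so $\alpha = h_a(1) - h_a(0) > 0$.
\end{proof}

The theorem also applies to one player at a time. If a single map $H^i$ universally preserves best responses, complete it with identity maps for the other players. Then (ii) holds, so $H^i$ has the form \eqref{eq:pat} with $\alpha^i > 0$.

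Two further statements follow from the proof. The first concerns restricted payoffs.

\begin{cor}
\label{cor:domain}
Let $\{0,1\} \subseteq D \subseteq \R$. Theorem~\ref{thm:main} remains true if only input games with payoffs in $D$ are considered, the functions $h^i_{r,a}$ map $D$ to $\R$, and \eqref{eq:pat} is required for $z \in D$.
\end{cor}

\begin{proof}
Take $x, y, z \in D$ in the proof above. The input games use no other payoffs besides $0$ and $1$.
\end{proof}

The second describes the transformations that may create equilibria but never destroy one.

\begin{cor}
\label{cor:onesided}
Let $H$ be separable. Every equilibrium of every game $G$ is an equilibrium of $H(G)$ if and only if $H$ has the form \eqref{eq:pat} with all $\alpha^i \geq 0$.
\end{cor}

\begin{proof}
Steps~1 and~2 use only that equilibria survive. In the game of Step~3, the profile $(1,a)$ is an equilibrium, and its survival gives $h_a(1) \geq h_a(0)$. Conversely, if all $\alpha^i \geq 0$, then best responses remain best responses by \eqref{eq:expect}.
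\end{proof}

\section{Comparison with the Original Proof}
\label{sec:comparison}

Three ingredients above come from \citet[Section~6]{TC24}: the constant game of Step~1, the device of giving all opponents payoff $0$, and a two-column payoff table of which \eqref{eq:test} is a special case. The difference lies in how the opponents play. In the original proof, one opponent mixes evenly between two strategies and the others play purely. For suitable columns $a,b$ that differ in one coordinate, this yields the comparison
\begin{equation}
\label{eq:order}
z - w \geq z' - w' \iff h_a(z) - h_a(w) \geq h_b(z') - h_b(w') .
\end{equation}
That proof also needs the following steps, none of which appears in ours.
\begin{enumerate}
\item[(a)] It first derives (ii) from (i), and then proves independence of the row a second time under hypothesis (ii).
\item[(b)] It chains \eqref{eq:order} over the opponents, one coordinate at a time, to relate arbitrary columns.
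\item[(c)] It shows that each $h_a$ is strictly increasing and that its increments are translation invariant, which makes $h_a - h_a(0)$ additive.
\item[(d)] It applies the theorem that monotone additive functions are linear \citep{D1875}, whose proof passes through the integers, the rationals and a limit.
\end{enumerate}
We avoid (a) by arguing directly with equilibria. We avoid (b) by letting the remaining opponents mix uniformly, so that any two columns can be compared at once. Most importantly, we avoid (c) and (d) by fitting the odds to the payoffs, which replaces the inequality \eqref{eq:order} with the explicit formula \eqref{eq:slope}.

This is also the reason why Corollary~\ref{cor:domain} needs no extra work. On a restricted payoff set, \eqref{eq:order} need not imply affinity at all. For $D = \{0,1,3\}$, let every $h_a$ send $0,1,3$ to $0,1,4$. The positive differences $1,2,3$ become $1,3,4$, so \eqref{eq:order} holds although the maps are not affine. The game \eqref{eq:test} with $(x,y) = (3,0)$ detects this: two rows that both earned $3P(a)$ now earn $4P(a)$ and $3P(a)$.

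\section{Further Related Literature}
\label{sec:related}

Measuring a payoff by the probability that makes a decision maker indifferent is a classical idea. It is the method behind the uniqueness of expected utility up to positive affine maps \citep{vNM44}; see also \citet[Proposition~6.B.2]{MWG95}. Step~2 applies this idea with an opponent's mixed strategy serving as the lottery. \citet{MU04} use a general duality between payoff differences and beliefs to study when two games have the same best responses, and the relation $P(b)/P(a) = x - y$ can be seen as an elementary instance of it.

\citet[Theorem~1]{MV78} show that two bimatrix games are related by a PAT exactly when each player ranks her mixed strategies in the same way in both, against every mixed strategy of the opponent. \citet{H05} likewise obtains affine invariance from the preservation of preferences. These results assume that entire rankings are preserved, whereas Theorem~\ref{thm:main} assumes this only of equilibria or best responses, though in all games at once. Our proof does not rely on any result in this section.

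\section{Conclusion}

We proved the characterization of Tewolde and Conitzer at full strength from constant games and the single family of games \eqref{eq:test}. The constant games remove the dependence on a player's own strategy, one tie determines the common slope, and one non-equilibrium determines its sign. Because the argument never approximates a payoff, it holds unchanged on every payoff set that contains $0$ and $1$.

\end{document}
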